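\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{obs}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\proof}{\noindent {\em Proof.\ \ }}
\newcommand{\qed}{\hfill \mbox{$\Box$}\medskip}
\newcommand{\sprod}{\texttt{ScalarProduct}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\flt}{flat}
\DeclareMathOperator{\lab}{lab}

\begin{document}

\title{The Complexity of Completing\\ Partial Hadamard Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partial Hadamard matrix consists of fewer than $n$ pairwise orthogonal
$\pm1$ rows of length $n$. We prove that it is NP-complete to decide
whether such a matrix can be completed to a Hadamard matrix, and also
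whether it admits one more row. More strongly, for every fixed
$\varepsilon>0$, it is NP-hard to distinguish completable matrices from
those for which every $\pm1$ vector has at least a fraction
$1-2/\pi-\varepsilon$ of its squared length in the span of the given
rows. This holds even when at most $n^{\varepsilon}$ rows are missing,
and the constant $1-2/\pi$ is optimal. With $\delta$ rows missing, the
existence of one more row can be decided in time $2^{\delta}n^{O(1)}$,
but not in time $2^{o(\delta)}n^{O(1)}$ if the Exponential Time
Hypothesis holds. We use these results to take the intractability of
the \sprod\ global constraint to its limit. When the scalar product is
part of the input, the five propagation questions of Bessiere, Hebrard,
Hnich and Walsh are all NP-hard on square 0/1 arrays, and all
polynomial on 0/1 arrays with more rows than columns.
\end{abstract}

\section{Introduction}

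Combinatorial designs are a standard testing ground for constraint
programming. The usual model is an array of 0/1 variables in which any
two rows have a prescribed scalar product, and a common search strategy
fills this array one row after another. Bessiere, Hebrard, Hnich and
Walsh \cite{bhhw} considered merging the pairwise conditions into a
single global constraint, \sprod, and found that enforcing generalised
arc consistency (GAC) on it is NP-hard.

Their hard arrays are tailored to a Boolean formula and bear little
resemblance to designs. The arrays of symmetric designs are square,
which is the extreme shape allowed by Fisher's inequality, and linear
algebra ties their rows closely together. The best known examples come
from Hadamard matrices, the $n\times n$ matrices of signs with
orthogonal rows. Here rigidity can make completion trivial. For
instance, if $n$ is a multiple of four and at most seven rows are
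missing, then they can always be supplied \cite{verheiden}.

How much intractability survives in so rigid a setting? Our main result
(Theorem~\ref{thm:gap}) is that it is NP-hard to tell a matrix whose
missing rows can \emph{all} be supplied from a matrix for which
\emph{no} candidate row comes close to fitting. We measure a candidate
by the fraction of its squared length that lies in the span of the
given rows. A valid row scores $0$, and a classical rounding argument
shows that some candidate always scores at most $1-2/\pi\approx0.363$.
We prove hardness of distinguishing completable matrices from those in
which every candidate scores at least $1-2/\pi-\varepsilon$, for any
fixed $\varepsilon>0$. The gap is thus as wide as it can be. In the hard
instances at most $n^{\varepsilon}$ rows are missing, and $n$ is a power
of two, so the existence of Hadamard matrices of order $n$ is not in
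doubt.

To our knowledge, neither completing a partial Hadamard matrix nor
adding one row to it was previously known to be NP-hard. For these
exact problems we also give an elementary reduction
(Theorem~\ref{thm:exact}). Under the Exponential Time Hypothesis, it
shows that the cost of adding one row must be exponential in the number
of missing rows. Both reductions rest on one construction, which hides
a regular set system in the kernel of a partial Hadamard matrix.

For constraint propagation we obtain an all or nothing statement
(Theorem~\ref{thm:sprod}). On square arrays, it is NP-hard to
distinguish domains in which every value has a support on \sprod\ from
domains in which not even one of the free rows can be filled in. With
more rows than columns, the constraint is tractable.

Section~\ref{sec:back} fixes notation and states the results we take
from the literature. Section~\ref{sec:had} contains the construction
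and the two reductions, and Section~\ref{sec:sprod} applies them to
propagation. Earlier work, and the ideas we borrow from it, are
discussed in Section~\ref{sec:related}. Section~\ref{sec:conc} closes
with two open questions.

\section{Theoretical Background}\label{sec:back}

A domain $D$ gives a finite set of values to each variable of a
constraint. A \emph{support} for a value is a solution of the
constraint within $D$ that uses this value, and $D$ is GAC if all its
values have supports. Five questions about GAC are identified in
\cite{bhhw}. \textsc{GACSupport} asks if a given value has a support,
\textsc{IsItGAC} if $D$ is GAC, and \textsc{NoGACWipeOut} if $D$
contains a solution. \textsc{maxGAC} asks if a given subdomain is the
largest GAC subdomain, and \textsc{GACDomain} computes that subdomain.
Each can be answered with polynomially many calls to
\textsc{NoGACWipeOut} on subdomains of $D$.

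The \sprod\ constraint has an array of 0/1 variables $X_{ik}$ and an
integer parameter $p\ge0$, which is part of the input. It holds iff
$\sum_k X_{ik}X_{jk}=p$ for all rows $i\ne j$. A row is \emph{ground}
if all its domains are singletons, and \emph{free} if they all equal
$\{0,1\}$.

A \emph{Hadamard matrix} of order $n$ is an $n\times n$ matrix with
entries $\pm1$ and pairwise orthogonal rows. When $n$ is a power of
two, Sylvester's construction gives one in polynomial time, with a
first row of ones. A \emph{partial Hadamard matrix} of
\emph{deficiency} $\delta\ge1$ is an $(n-\delta)\times n$ matrix $A$
with entries $\pm1$ and pairwise orthogonal rows. It is
\emph{completable} if adding $\delta$ suitable rows makes it a Hadamard
matrix. It is \emph{maximal} if no $\pm1$ vector is orthogonal to all
its rows. The orthogonal projection onto $\ker A$ is $P=I-A^{T}A/n$.
We define the \emph{violation} of $x\in\{\pm1\}^n$, and that of $A$, by
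\[
 \viol(A,x)=\frac{\|Ax\|^2}{n^2}=1-\frac{\|Px\|^2}{n},
 \qquad
 \viol(A)=\min_{x\in\{\pm1\}^n}\viol(A,x).
\]
Thus $A$ is maximal iff $\viol(A)>0$. We write $[m]$ for
$\{1,\ldots,m\}$.

We say that it is NP-hard to \emph{distinguish} two cases if a
polynomial transformation maps satisfiable formulae to the first case
and unsatisfiable formulae to the second. The Exponential Time
Hypothesis (ETH) states that, for some $c>0$, \textsc{3Sat} on $N$
variables has no $O(2^{cN})$ time algorithm. We rely on three known
results.

\begin{fact}[\cite{gjs,ipz}]\label{fact:col}
\textsc{3Col} is NP-complete on graphs of maximum degree four. Under
ETH, it has no $2^{o(N)}$ time algorithm on such graphs with $N$
vertices.
\end{fact}

\begin{fact}[\cite{fhks}, building on \cite{petrank}]\label{fact:pcp}
For some $\gamma>0$, it is NP-hard to distinguish 3-colourable
5-regular graphs from 5-regular graphs in which every 3-colouring
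leaves at least a fraction $\gamma$ of the edges monochromatic.
\end{fact}

In a \emph{two-player game}, a random pair of questions is drawn, each
player answers one question without seeing the other, and a predicate
of the questions and answers decides if they win. The \emph{value} is
the best winning probability. It is not increased by randomised
strategies. In the \emph{$t$-fold repetition}, $t$ independent pairs
are drawn, each player sees all $t$ of their own questions at once, and
all $t$ games must be won.

\begin{fact}[\cite{raz}]\label{fact:raz}
For every $\eta>0$ there is $\theta<1$ with the following property. If
a game has six possible answers to each question and value at most
$1-\eta$, then its $t$-fold repetition has value at most $\theta^t$.
\end{fact}

\section{Complexity of Completion}\label{sec:had}

We first state the questions we study and record what simple algorithms
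achieve. We then give the construction, and use it to prove matching
lower bounds.

\subsection{Questions related to completion}

The first question is whether a row by row search can take another
step.
\begin{quote}
\textsc{NextRow}\\
\textbf{Instance.} A partial Hadamard matrix $A$\\
\textbf{Question.} Is there $x\in\{\pm1\}^n$ with $Ax=0$?
\end{quote}
The second is whether it can reach a solution without undoing any of
the rows chosen so far.
\begin{quote}
\textsc{Completion}\\
\textbf{Instance.} A partial Hadamard matrix $A$\\
\textbf{Question.} Is $A$ completable?
\end{quote}
Both are in NP, and both are easy when very few rows are missing.

\begin{obs}\label{obs:fpt}
\textsc{NextRow} can be solved in time $2^{\delta}n^{O(1)}$, and
\textsc{Completion} in time $2^{\delta^2}n^{O(1)}$.
\end{obs}
\proof
Gaussian elimination finds $\delta$ coordinates that determine a vector
of $\ker A$. Trying all signs on them lists the $\pm1$ vectors of
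$\ker A$. For \textsc{Completion}, we test each set of $\delta$ listed
vectors for orthogonality.
\qed

If an approximate next row is acceptable, we can use the rounding
argument of Rietz \cite{rietz} and Nesterov \cite{nesterov}.

\begin{obs}\label{obs:round}
Every partial Hadamard matrix has $\viol(A)\le1-2/\pi$. Indeed, the
signs of a standard Gaussian vector of $\ker A$ have expected violation
at most $1-2/\pi$.
\end{obs}
\proof
The Gaussian vector has covariance $P$, and every diagonal entry of $P$
is $\delta/n$. Its signs $x$ therefore satisfy
$\E\,x_ix_j=\frac2\pi\arcsin(nP_{ij}/\delta)$. As $y\arcsin y\ge y^2$ on
$[-1,1]$ and $\sum_{i,j}P_{ij}^2=\delta$, we have
\[
 \E\|Px\|^2=\sum_{i,j}P_{ij}\,\E\,x_ix_j
 \ \ge\ \frac2\pi\cdot\frac n\delta\sum_{i,j}P_{ij}^2=\frac{2n}{\pi}.
\]
This is the claimed bound.
\qed

For lower bounds we use a dual description of the violation. For
$f\in\R^n$, the symbol $\E$ denotes the average over the coordinates.

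\begin{obs}\label{obs:dual}
$1-\viol(A)$ is the maximum of $(\E|f|)^2/\E f^2$ over the non-zero
$f\in\ker A$.
\end{obs}
\proof
$\|Px\|$ is the maximum of $\langle x,f\rangle/\|f\|$ over these $f$.
For a fixed $f$, the maximum of $\langle x,f\rangle$ over
$x\in\{\pm1\}^n$ is $n\,\E|f|$, while $\|f\|^2=n\,\E f^2$.
\qed

\subsection{From set systems to matrices}

A \emph{set system} $\cS$ is a finite set $B$ of points with a family
$(Q_w)_{w\in W}$ of subsets of $B$, in which repetitions are allowed.
We call it \emph{$(b,r,d)$-regular} if there are $b$ points, each set
has $r$ points, each point lies in $d\ge1$ sets, and both $b$ and $r$
are powers of two. In this case $r|W|=db$. An \emph{exact cover} is a
subfamily that partitions $B$. The system is \emph{resolvable} if the
whole family can be partitioned into exact covers.

Given weights $c\in\R^W$, choose a uniform point $\beta\in B$ and
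independent uniform signs $\xi_w$. We put
\[
 Z_c=\sum_{w\,:\,\beta\in Q_w}c_w\xi_w,
 \qquad
 \flt(\cS)=\max_{c\ne0}\frac{(\E|Z_c|)^2}{\E Z_c^2}.
\]

It is easy to write down a subspace whose vectors are distributed like
the $Z_c$. The difficulty is to give its orthogonal complement an
explicit orthogonal basis of $\pm1$ vectors, without knowing an exact
cover. We overcome it by taking $r$ copies of the system. The $r$
copies of one set fill an $r\times r$ square, and the rest of the
copied points can then be partitioned by grouping the $r$ copies of
each point.

\begin{lemma}\label{lem:embed}
Let $\cS$ be $(b,r,d)$-regular, let $s>d$ be an integer with
$2^s\ge|W|$, and let $n=br2^s$. In time polynomial in $n$, we can build
a partial Hadamard matrix $A$ with $n$ columns and deficiency $db$ such
that:
\begin{enumerate}
\item[(i)] if $\cS$ is resolvable, then $A$ is completable;
\item[(ii)] if $\cS$ has no exact cover, then $A$ is maximal;
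\item[(iii)] $\viol(A)=1-\flt(\cS)$;
\item[(iv)] the columns can be paired so that every vector of $\ker A$
takes equal values on paired columns.
\end{enumerate}
\end{lemma}

\proof
The columns are the triples $(\beta,i,z)\in B\times[r]\times\{\pm1\}^s$.
The $2^s$ columns sharing $(\beta,i)$ form a \emph{cell}. The functions
$\chi_T(z)=\prod_{m\in T}z_m$, for $T\subseteq[s]$, are pairwise
orthogonal on a cell. Let $(h_{j,i})$ be the Sylvester matrix of order
$r$, so that $h_{1,i}=1$. Number the sets through each point $\beta$ by
$\nu(\beta,w)\in[d]$, and the points of each set $Q_w$ by
$\iota(w,\beta)\in[r]$.

\emph{An orthogonal basis.}
For $w\in W$ and $i,j\in[r]$, the \emph{set vector} $u_{w,i,j}$ is zero
outside the cells $Q_w\times\{i\}$, and on these cells
\[
 u_{w,i,j}(\beta,i,z)=h_{j,\iota(w,\beta)}\,z_{\nu(\beta,w)}.
\]
For $\beta\in B$, $j\in[r]$ and $T\subseteq[s]$ other than
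$\{1\},\ldots,\{d\}$, the \emph{point vector} $u'_{\beta,j,T}$ is zero
outside the cells $\{\beta\}\times[r]$, and on these cells
\[
 u'_{\beta,j,T}(\beta,i,z)=h_{j,i}\,\chi_T(z).
\]
There are $|W|r^2=brd$ set vectors and $br(2^s-d)$ point vectors, which
makes $n$ in all. Each is $\pm1$ on exactly $r$ cells and zero
elsewhere.

These vectors are pairwise orthogonal. If two of them have indices that
differ only in $j$, this follows from the orthogonality of the rows of
$(h_{j,i})$. Any other two restrict to multiples of different functions
$\chi_T$ on every cell where both are non-zero.

\emph{Making rows.}
A \emph{class} is a collection of $b$ basis vectors $g_1,\ldots,g_b$
such that exactly one of them is non-zero on each cell. Let $H$ be the
Sylvester matrix of order $b$. The $b$ vectors $\sum_m H_{a,m}g_m$, for
$a\in[b]$, have entries $\pm1$ and span the same space as the class.
They are pairwise orthogonal because the $g_m$ are orthogonal and have
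equal length. Rows made in this way from disjoint classes are
orthogonal too.

We now partition into classes all the basis vectors except the
$u_{w,i,1}$. For each $w\in W$ and each $j\ge2$, we take the $r$
vectors $u_{w,1,j},\ldots,u_{w,r,j}$, which occupy the cells
$Q_w\times[r]$. We add one unused point vector at each
$\beta\notin Q_w$, and obtain a class. Every point lies outside exactly
$|W|-d$ sets. These classes therefore consume $(r-1)(|W|-d)$ point
vectors at every point, out of the $r(2^s-d)$ available. The supply
suffices since $2^s\ge|W|$, and the same number of vectors is left at
every point. We split these into further classes, each with one vector
at each point.

Let $A$ consist of the rows made from all these classes. It is a
partial Hadamard matrix whose kernel has the basis
$\{u_{w,i,1}: w\in W,\ i\in[r]\}$. Its deficiency is $r|W|=db$, and the
vectors of its kernel are exactly those of the form
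\begin{equation}\label{eq:kernel}
 f(\beta,i,z)=\sum_{w\,:\,\beta\in Q_w}c^{\,i}_w\,z_{\nu(\beta,w)},
 \qquad c^1,\ldots,c^r\in\R^W.
\end{equation}

\emph{The four properties.}
If $W'\subseteq W$ indexes an exact cover, then the $u_{w,i,1}$ with
$w\in W'$ and $i\in[r]$ form a class. A partition of the family into
exact covers thus supplies all the missing rows. This proves (i).

Suppose that $f$ in (\ref{eq:kernel}) has entries $\pm1$. On a cell
$(\beta,1)$, expand the identity $f^2=1$ in the functions $\chi_T$. We
find that $c^1_wc^1_{w'}=0$ for any two different indices $w,w'$ whose
sets contain $\beta$. As $f$ is not zero on the cell, exactly one set
through $\beta$ has non-zero weight. The sets with $c^1_w\ne0$
therefore form an exact cover. This proves (ii).

On a uniform column with second coordinate $i$, the value of $f$ is
distributed as $Z_{c^i}$. By the concavity of the square root,
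\[
 \E|f|=\frac1r\sum_i\E|Z_{c^i}|
 \le\frac1r\sum_i\sqrt{\flt(\cS)\,\E Z_{c^i}^2}
 \le\sqrt{\flt(\cS)\,\E f^2}.
\]
Equality holds when all the $c^i$ equal the same maximiser. With
Observation~\ref{obs:dual}, this proves (iii).

Finally, (\ref{eq:kernel}) does not depend on $z_s$ because $s>d$.
Pairing the columns that differ only in $z_s$ proves (iv).
\qed

The deficiency does not depend on $s$. By increasing $s$, we can make
the missing rows as small a part of the matrix as we wish.

\subsection{Intractability of completion}

\begin{theorem}\label{thm:exact}
For every fixed $\varepsilon>0$, it is NP-hard to distinguish
completable from maximal partial Hadamard matrices, even when $n$ is a
power of two and $\delta\le n^{\varepsilon}$. Under ETH, these cases
cannot be distinguished in time $2^{o(\delta)}n^{O(1)}$.
\end{theorem}

\proof
We transform \textsc{3Col} on a graph with $N$ vertices and maximum
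degree four. Call the vertices and edges \emph{items}. We add isolated
vertices until the number $M$ of items is a power of two, so $M=O(N)$.

There is one set $Q_{y,c}$ for each item $y$ and each colour
$c\in\mathbb{Z}_3$. For each edge $e=uv$ and each colour $c$, we create
a point lying in $Q_{u,c}$, $Q_{v,c}$ and $Q_{e,c}$. The three sets of
an item now have the same size, which is at most four. We give each
item private points, lying in its three sets and no others, until these
sets have size eight. Each point lies in three sets, so the system is
$(8M,8,3)$-regular.

Because of the private points, an exact cover selects one colour for
each item. Because of the other points, the two ends of an edge receive
different colours. Hence there is no exact cover if the graph is not
3-colourable. Conversely, given a proper 3-colouring, we give each edge
the colour missing from its ends. This yields an exact cover. Adding
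$0$, $1$ or $2$ to all the colours yields three exact covers that
partition the family, so the system is resolvable.

We apply Lemma~\ref{lem:embed}, with the least admissible $s$ for which
$n^{\varepsilon}\ge24M$. The matrix has size polynomial in $N$ and
deficiency $24M=O(N)$. It is completable if the graph is 3-colourable
and maximal otherwise. Both claims follow from Fact~\ref{fact:col}.
\qed

\begin{corollary}
\textsc{NextRow} and \textsc{Completion} are NP-complete.
\end{corollary}

Under ETH, this also locates the point at which \textsc{NextRow} stops
being polynomial. Observation~\ref{obs:fpt} handles $\delta=O(\log n)$.
Let $g$ be any polynomial time computable function with
$g(n)/\log n\to\infty$. If we increase $s$ in the proof until
$g(n)\ge\delta$, we still have $n=2^{o(N)}$. A polynomial algorithm for
the instances with $\delta\le g(n)$ would thus contradict ETH.

\subsection{Intractability of approximation}

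We now show that the constant in Observation~\ref{obs:round} cannot be
improved, and that attaining a better one is hard even on completable
matrices. By Lemma~\ref{lem:embed}, we need regular systems that are
either resolvable or have $\flt(\cS)$ close to $2/\pi$. We use a
variant of the set cover instances of Feige \cite{feige}, built on
colourings as in \cite{fhks}.

Take a 5-regular graph from Fact~\ref{fact:pcp}, with $N_0$ vertices.
We add isolated vertices up to the next power of two, make two copies
of the result, and join each vertex to its copy by enough parallel
edges to reach degree eight. This gives an 8-regular multigraph $G$
whose number $N<4N_0$ of vertices is a power of two. In the
\emph{positive case}, $G$ is 3-colourable, since we can shift the
colours on the second copy. In the \emph{negative case}, every
3-colouring leaves at least $5\gamma N_0$ of the $4N$ edges
monochromatic, which is a fraction of at least $\gamma/4$.

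An \emph{arc} is a pair $(e,v)$ where $v$ is an end of the edge $e$.
There are $8N$ arcs. In the \emph{basic game} we draw a uniform arc.
One player sees $e$ and gives two different colours to its ends. The
other sees $v$ and returns a colour together with a sign $\pm1$. They
win if they give $v$ the same colour. The sign is only there to give
both players six possible answers. In the negative case the value is at
most $1-\gamma/8$. Indeed, the second player's strategy defines a
colouring, and each monochromatic edge has a losing arc. Let $\theta<1$
be given by Fact~\ref{fact:raz} for $\eta=\gamma/8$.

Fix a power of two $k\ge2$ and an integer $t\ge1$. A \emph{round} $\rho$
is a list of $kt$ arcs, divided into $k$ groups of $t$. There are $k$
players. The question $q_i(\rho)$ of player $i$ lists the vertex of
each arc in group $i$, and the edge of each arc in the other groups. An
answer consists of an answer of the basic game in each of the $kt$
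positions. An answer $a$ to $q_i(\rho)$ gives a colour to the vertex of
each arc of $\rho$, and we call this list of colours its \emph{label}
$\lab_{\rho,i}(a)\in\Lambda=[3]^{kt}$. For given $\rho$ and $i$, each
label comes from exactly $2^{kt}$ answers.

The points of the system $\cS_{k,t}$ are the pairs $(\rho,g)$, where
$\rho$ is a round and $g$ is a function from $\Lambda$ to $[k]$. For
each player $i$, each question $q$ of that player and each answer $a$
to $q$, there is a set
\[
 Q_{i,q,a}=\{(\rho,g)\ :\ q_i(\rho)=q \mbox{ and }
 g(\lab_{\rho,i}(a))=i\}.
\]
Each question arises from $8^t2^{(k-1)t}$ rounds. A point $(\rho,g)$
lies in $2^{kt}$ sets for each label $\ell$, namely those for the
answers of player $g(\ell)$ that have label $\ell$. The system is
therefore $(b,r,d)$-regular with
\[
 b=(8N)^{kt}k^{|\Lambda|},\qquad
 r=8^t\,2^{(k-1)t}\,k^{|\Lambda|-1},\qquad
 d=6^{kt}.
\]

\begin{lemma}\label{lem:yes}
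In the positive case, $\cS_{k,t}$ is resolvable.
\end{lemma}

\proof
Let $\varphi$ be a proper 3-colouring of $G$. A permutation $\sigma$ of
the colours defines a strategy for the basic game. It answers an edge
$uv$ with $(\sigma\varphi(u),\sigma\varphi(v))$, and a vertex $v$ with
$\sigma\varphi(v)$ and the sign of $\sigma$. For each question, the six
permutations produce each of the six answers once.

Choose a permutation for each of the $kt$ positions. This selects one
set $Q_{i,q,a}$ for every pair $(i,q)$, and the $6^{kt}$ possible
choices partition the family. For a fixed choice and a round $\rho$,
the selected answers of all $k$ players have the same label $\ell$. The
point $(\rho,g)$ then lies in exactly one selected set, that of player
$g(\ell)$. Each choice thus gives an exact cover.
\qed

In the negative case, the players cannot concentrate their weights on a
common label. We show that the characteristic function of $Z_c$ is then
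bounded below, up to a small error, by that of a Gaussian.

\begin{lemma}\label{lem:no}
In the negative case,
$\sqrt{\flt(\cS_{k,t})}\le\sqrt{2/\pi}+2k^{-1/2}+k^{5/2}\theta^{t/2}$.
\end{lemma}

\proof
Fix non-zero weights $c=(c_{i,q,a})$.

\emph{Weights as strategies.}
Let player $i$ reply to $q$ with the answer $a$ with probability
proportional to $c_{i,q,a}^2$, or arbitrarily if all these weights
vanish. The players draw their answers independently. For $i\ne j$, let
$\alpha_{ij}(\rho)$ be the probability that players $i$ and $j$ produce
the same label in round $\rho$. Let $\alpha(\rho)$ be the largest of
these probabilities.

Condition on the arcs outside group $i$. In group $i$, player $i$ sees
only the vertices and player $j$ sees only the edges. They are playing
the $t$-fold repetition of the basic game, and they win it whenever
their labels are equal. Hence $\E_\rho\,\alpha_{ij}(\rho)\le\theta^t$,
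and
\begin{equation}\label{eq:alpha}
 \E_\rho\,\alpha(\rho)^2\le\E_\rho\,\alpha(\rho)\le k^2\theta^t.
\end{equation}

\emph{A single round.}
Fix $\rho$, and let $\omega(\rho)=\E[Z_c^2\mid\rho]^{1/2}$. We claim
that
\begin{equation}\label{eq:round}
 \E\bigl[\,|Z_c|\ \big|\ \rho\,\bigr]\le
 \omega(\rho)\bigl(\sqrt{2/\pi}+2k^{-1/2}+k^{3/2}\alpha(\rho)\bigr).
\end{equation}
This is trivial if $\omega(\rho)=0$. Otherwise we may rescale $c$ so
that $\omega(\rho)=1$, which does not change the strategies. Until the
claim is proved, all expectations are conditional on $\rho$, and we
omit $\rho$ from the notation. Put
\[
 Y_{i\ell}=\sum_{a\,:\,\lab_i(a)=\ell}c_{i,q_i,a}\,\xi_{i,q_i,a},
 \qquad \mu_{i\ell}=\E Y_{i\ell}^2,
 \qquad M_i=\sum_{\ell\in\Lambda}\mu_{i\ell}.
\]
Then $Z_c=\sum_\ell Y_{g(\ell),\ell}$. The terms of this sum are
symmetric. They are also independent, since the $g(\ell)$ are
independent and different labels involve different signs. It follows
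that $\frac1k\sum_iM_i=\E Z_c^2=1$. If $M_i>0$, player $i$ produces
label $\ell$ with probability $\mu_{i\ell}/M_i$. We thus have
\begin{equation}\label{eq:mu}
 \sum_iM_i=k,\qquad
 \sum_\ell\mu_{i\ell}\mu_{j\ell}\le\alpha M_iM_j\quad(i\ne j).
\end{equation}

For $\tau>0$, let $\eta_{i\ell}=1-\E\cos(\tau Y_{i\ell})$ and
$\eta_\ell=\frac1k\sum_i\eta_{i\ell}$. Independence and symmetry give
$\E\cos(\tau Z_c)=\prod_\ell(1-\eta_\ell)$. We have
$0\le\eta_{i\ell}\le\min(2,\tau^2\mu_{i\ell}/2)$, and in particular
$\eta_{i\ell}^2\le\tau^2\mu_{i\ell}$. From (\ref{eq:mu}) we obtain
$\sum_\ell\eta_\ell\le\tau^2/2$ and
\[
 \sum_\ell\eta_\ell^2
 \le\frac1{k^2}\Bigl(\tau^2\sum_iM_i
   +\frac{\tau^4}{4}\sum_{i\ne j}\alpha M_iM_j\Bigr)
 \le\frac{\tau^2}{k}+\frac{\alpha\tau^4}{4}.
\]
The numbers $1-\eta_\ell$ and $e^{-\eta_\ell}$ lie in $[-1,1]$ and
differ by at most $\eta_\ell^2/2$. Replacing the factors of the product
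one at a time gives
\begin{equation}\label{eq:char}
 \E\cos(\tau Z_c)\ \ge\ \prod_\ell e^{-\eta_\ell}
   -\frac12\sum_\ell\eta_\ell^2
 \ \ge\ e^{-\tau^2/2}-\frac{\tau^2}{2k}-\frac{\alpha\tau^4}{8}.
\end{equation}

We now use the identity
$|y|=\frac2\pi\int_0^\infty(1-\cos\tau y)\,\tau^{-2}\,d\tau$. Applied
to a standard Gaussian, it shows that
$\frac2\pi\int_0^\infty(1-e^{-\tau^2/2})\,\tau^{-2}\,d\tau=\sqrt{2/\pi}$.
We apply it to $Z_c$, using (\ref{eq:char}) for $\tau\le L$ and the
bound $1-\cos\le2$ for $\tau>L$. This gives
\[
 \E|Z_c|\le\sqrt{2/\pi}
  +\frac2\pi\Bigl(\frac{L}{2k}+\frac{\alpha L^3}{24}+\frac2L\Bigr).
\]
Taking $L=2\sqrt k$ proves (\ref{eq:round}).

\emph{Averaging over rounds.}
We have $\E_\rho\,\omega(\rho)^2=\E Z_c^2$. By the Cauchy--Schwarz
inequality and (\ref{eq:alpha}),
\[
 \E_\rho\,\omega(\rho)\le(\E Z_c^2)^{1/2},\qquad
 \E_\rho\,\omega(\rho)\alpha(\rho)\le k\,\theta^{t/2}(\E Z_c^2)^{1/2}.
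\]
The lemma follows by averaging (\ref{eq:round}) over $\rho$.
\qed

\begin{theorem}\label{thm:gap}
Fix $\varepsilon$ with $0<\varepsilon<1-2/\pi$. Given a partial
Hadamard matrix $A$, it is NP-hard to distinguish the following cases,
even when $n$ is a power of two and $\delta\le n^{\varepsilon}$:
\begin{enumerate}
\item[(a)] $A$ is completable;
\item[(b)] $\|Ax\|^2\ge(1-2/\pi-\varepsilon)\,n^2$ for every
$x\in\{\pm1\}^n$.
\end{enumerate}
\end{theorem}

\proof
We choose first $k$ and then $t$ so large that the bound of
Lemma~\ref{lem:no} is at most $\sqrt{2/\pi+\varepsilon}$. Both depend
only on $\varepsilon$. The system $\cS_{k,t}$ is then built in
polynomial time, and $d$ is a constant. We apply Lemma~\ref{lem:embed}
with the least admissible $s$ for which $n^{\varepsilon}\ge db$, so
that $n$ is polynomial in $N$. In the positive case, $A$ is completable
by Lemma~\ref{lem:yes} and property (i). In the negative case,
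$\viol(A)\ge1-2/\pi-\varepsilon$ by Lemma~\ref{lem:no} and property
(iii).
\qed

By Observation~\ref{obs:round}, case (b) would be empty with any
constant above $1-2/\pi$. The theorem also applies to search. Suppose
that a polynomial algorithm found a row of violation below
$1-2/\pi-\varepsilon$ whenever its input was obtained by deleting rows
from a Hadamard matrix. Running it and measuring its output would
separate the two cases, and so P would equal NP.

\section{Propagating Scalar Products}\label{sec:sprod}

We return to the \sprod\ constraint, and determine how many rows the
array can have, relative to its columns, while propagation stays
intractable.

\subsection{Square arrays}

A \emph{symmetric $(n-1,n/2,n/4)$ design} is a square 0/1 array of side
$n-1$, with $n/2$ ones in each row and each column, in which any two
rows have scalar product $n/4$.

\begin{theorem}\label{thm:sprod}
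Fix $\varepsilon>0$. Consider \sprod\ with $p=n/4$ on a square 0/1
array of side $n-1$, and a domain $D$ in which between $1$ and
$n^{\varepsilon}$ rows are free and the others are ground. It is
NP-hard to distinguish the following cases:
\begin{enumerate}
\item[(a)] $D$ is GAC and contains a symmetric $(n-1,n/2,n/4)$ design;
\item[(b)] no 0/1 row has scalar product $p$ with all the ground rows.
\end{enumerate}
\end{theorem}

\proof
Take the matrix $A$ built for Theorem~\ref{thm:exact}. We negate
columns and rows so that its first row and first column contain only
ones. This preserves completability and maximality. By property (iv) of
Lemma~\ref{lem:embed}, there is now a column $j\ne1$ such that
$|f_1|=|f_j|$ for all $f\in\ker A$.

To a vector $x\in\{\pm1\}^n$ with $x_1=1$ we associate the 0/1 row
$\bar x$ with entries $(1-x_m)/2$ for $2\le m\le n$. This is a
bijection, and
\begin{equation}\label{eq:zeroone}
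 4\,\langle\bar x,\bar y\rangle
 =n-\langle\one,x\rangle-\langle\one,y\rangle+\langle x,y\rangle.
\end{equation}
The ground rows are the $\bar y$, for the rows $y$ of $A$ other than
the first. We add $\delta$ free rows, which makes $n-1$ rows in all.

Suppose that $A$ is completable. We may assume that each new row begins
with $1$. The rows of a Hadamard matrix are orthogonal, and so are its
columns. With (\ref{eq:zeroone}), this shows that the completion gives
a symmetric $(n-1,n/2,n/4)$ design within $D$. Now exchange zeros and
ones in any one free row. Its scalar product with each other row
becomes $n/2-n/4=p$, so we have another solution. Every variable of a
free row thus has a support for both its values, and $D$ is GAC.

Suppose next that some row $\bar x$ has scalar product $p$ with all the
ground rows, and let $\lambda=\langle\one,x\rangle$. By
(\ref{eq:zeroone}), $\langle x,y\rangle=\lambda$ for every row $y$ of
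$A$ other than the first. For the first row this holds by definition.
As the first column of $A$ contains only ones, the vector
$f=x-(\lambda,0,\ldots,0)$ lies in $\ker A$. Its entries after the
first are $\pm1$, and $|f_1|=|f_j|=1$. So $A$ is not maximal. A maximal
$A$ therefore leads to case (b).
\qed

Bessiere et al.\ point out that hardness of \textsc{NoGACWipeOut} does
not, through their dependencies, settle \textsc{IsItGAC} or
\textsc{maxGAC} for a specific constraint. Theorem~\ref{thm:sprod}
settles all five questions together.

\begin{corollary}
On the instances of Theorem~\ref{thm:sprod}, \textsc{GACSupport},
\textsc{IsItGAC} and \textsc{NoGACWipeOut} are NP-complete, and
\textsc{maxGAC} and \textsc{GACDomain} are NP-hard.
\end{corollary}
\proof
The largest GAC subdomain is $D$ in case (a) and is empty in case (b).
Each of the five questions separates these outcomes. For the first
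three, supports are polynomial witnesses.
\qed

The usual response to intractability is to settle for less pruning. In
the worst case, there is then no pruning at all.

\begin{corollary}
Assume P$\ne$NP, and consider any polynomial time filtering algorithm
for \sprod\ that never removes a supported value. There are infinitely
many instances in case (b) on which it removes no value.
\end{corollary}
\proof
It removes nothing in case (a). If it removed a value on all but
finitely many instances in case (b), we could use it to distinguish the
two cases.
\qed

Since case (a) provides a design, detecting a wipe out stays NP-hard
when the row and column sums of the block design model are added to the
constraint. We can also start the proof from Theorem~\ref{thm:gap}. By
(\ref{eq:zeroone}), a row $\bar x$ with $n/2$ ones satisfies
$\sum_{\bar y}(\langle\bar x,\bar y\rangle-p)^2=p^2\viol(A,x)$, where
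$\bar y$ ranges over the ground rows. In case (b), every such row then
has total squared error at least $(1-2/\pi-\varepsilon)p^2$.

\subsection{More rows than columns}

The standard proof of Fisher's inequality shows that
Theorem~\ref{thm:sprod} has reached the last intractable shape.

\begin{obs}
All five questions are polynomial for \sprod\ on 0/1 arrays with more
rows than columns.
\end{obs}
\proof
Consider a solution in which row $i$ has $m_i$ ones, so $m_i\ge p$. The
Gram matrix of the rows is $pJ+\mathrm{diag}(m_i-p)$, where $J$ is the
matrix of ones. It is singular as there are more rows than columns, and
it would be positive definite if every $m_i$ exceeded $p$. Some row
therefore has exactly $p$ ones. Its $p$ columns must be \emph{full} of
ones, and every other column must be \emph{light}, that is, contain at
most a single one. Conversely, any array with $p$ full columns and all
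others light is a solution.

Hence $D$ contains a solution iff each column can be made full or
light, at most $p$ columns cannot be made light, and at least $p$
columns can be made full. This answers \textsc{NoGACWipeOut}, and the
other questions reduce to it.
\qed

\section{Related Work}\label{sec:related}

The NP-hardness of \sprod\ is stated in \cite[Section~4.3]{bhhw}, with a
reduction that has $p=1$ and one free row. As printed, some ground rows
of that reduction have scalar product $0$ with each other. A private
column for each such pair repairs this, and gives arrays whose number
of columns is quadratic in their number of rows. Our proofs do not use
this reduction. Our arrays are square, but our value of $p$ grows with
the array, whereas theirs is fixed.

Colbourn proved NP-completeness of completing partial Latin squares
\cite{colbourn84} and of embedding partial Steiner triple systems
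\cite{colbourn83}. Koana, Froese and Niedermeier \cite{kfn} studied the
complexity of filling in a binary matrix under bounds on the distances
between its rows, without the extremal parameters imposed here. For
Hadamard matrices themselves, the work we know of gives sufficient
conditions for completion \cite{verheiden} or heuristic methods
\cite{abt,sm}.

The constant $2/\pi$ is that of the little Grothendieck problem, in
which a positive semidefinite quadratic form is maximised over
$\pm1$ vectors \cite{rietz,nesterov}. Bri\"et, Regev and Saket
\cite{brs} proved that approximating this problem within
$2/\pi+\varepsilon$ is NP-hard. This is the closest predecessor of
Theorem~\ref{thm:gap}, and the encoding of weights as linear functions
on a cube also appears there. Applied to the form $x^TPx$,
Theorem~\ref{thm:gap} strengthens their result in two ways. The
positive instances have a whole orthogonal basis of $\pm1$ vectors for
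the range of $P$. Moreover, all instances come with an explicit
orthogonal basis of $\pm1$ vectors for the kernel of $P$. A statement
about Hadamard matrices needs both properties.

Several of our tools are borrowed. The game with $k$ players and its
sets follow Feige \cite{feige}. Permuting the colours to obtain many
disjoint covers is an idea of Feige, Halld\'orsson, Kortsarz and
Srinivasan \cite{fhks}. The integral formula for $\E|Z|$ is familiar
from Haagerup's work on Khintchine's inequality \cite{haagerup}.
Combining vectors with disjoint supports by means of a Hadamard matrix
is a standard device; see, for example, \cite{jmf}. The new steps are
the partition in Lemma~\ref{lem:embed}, which needs no knowledge of an
exact cover, and the estimate for Feige's systems in
Lemma~\ref{lem:no}.

\section{Conclusions}\label{sec:conc}

The rigidity of Hadamard matrices does not make them easy to complete.
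Even with all but $n^{\varepsilon}$ rows in place, it is NP-hard to
tell whether the matrix can be finished or whether no next row does
appreciably better than the guarantee for random rounding. For the
\sprod\ constraint, all five propagation questions are consequently
intractable on square arrays, and they become polynomial with one more
row.

Two questions remain open. First, under ETH we have determined the
dependence of \textsc{NextRow} on $\delta$ up to a constant in the
exponent, but for \textsc{Completion} our bounds leave the exponent
between $\delta$ and $\delta^2$. Second, our hard matrices have most of
their rows in place. We do not know whether \textsc{Completion} is also
NP-hard near the top of the search tree, when only $n^{\varepsilon}$
rows have been chosen.

\end{document}
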